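\documentclass[11pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\osc}{osc}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\norm}[1]{\|#1\|}

\title{A short proof of the binacox oracle inequality\\ in the high-dimensional Cox model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The binacox of Bussy, Alaya, Jannot and Guilloux fits a Cox model to binarized features under a total-variation penalty. Its main guarantee is a fast oracle inequality in Kullback-Leibler divergence. We give a short proof of this inequality, with a smaller constant and a higher probability. The proof rests on the fact that the unnormalized divergence of a risk set can only decrease with time. Its only outside tools are Hoeffding's lemma and the exponential supermartingale of a counting process. It also repairs two points of the original treatment: a compatibility factor that vanishes as printed, and a martingale bound applied to a non-predictable integrand.

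\medskip
\noindent\emph{Keywords.} Compatibility factor; Counting process; Cox model; Oracle inequality; Total variation
\end{abstract}

\section{Introduction}

A continuous prognostic feature is easier to use once its effect is summarized by a few thresholds. The binacox~\citep{bussy} looks for such thresholds in many features at once. Each feature is cut into bins, each bin receives a coefficient in a Cox model, and the binarsity penalty~\citep{alaya} encourages neighbouring coefficients to agree. Theorem~1 of \citet{bussy} states that the resulting predictor competes with every predictor having few jumps, at a cost of order $\log(p+d)/n$ per jump, where $p+d$ is the number of bins.

\paragraph{The difficulty.}
The partial likelihood is an integral against the observed failures, whereas the divergence is an integral against their compensator. The difference between the two is nonlinear in the parameter. It is a martingale at each fixed parameter, but it must be controlled at the estimator, which depends on the whole sample.

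\paragraph{Oracle inequalities in survival analysis.}
For the lasso in a well-specified Cox model, \citet{huang} measure the error by a Bregman divergence of the partial likelihood itself, so that this difficulty does not arise. \citet{lemler} obtains Kullback-Leibler bounds for the full likelihood, whose noise term is linear. \citet{kong} approximate the partial likelihood by a sum of independent terms, with a penalty level that grows exponentially with the radius of the parameter set. \citet{bradic} allow misspecification and bound a squared error.

The only proof of the binacox inequality that we know is the original one. It combines optimality conditions involving three subdifferentials, self-concordance~\citep{bach}, an empirical Bernstein inequality~\citep{gaiffas}, a total-variation compatibility lemma from \citet{alaya}, and a three-stage comparison of matrices using a V-statistic inequality from \citet{huang}. Its last step applies the Bernstein inequality to an integrand containing the estimator. This integrand is not predictable, so the step requires a further argument.

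\paragraph{Main contribution.}
We prove the inequality without any of these five ingredients. We compare the values of the criterion at the estimator and at a competitor, as for the linear lasso~\citep{bickel}, and use one formula, \eqref{eq:profile} below, which writes the divergence of a risk set as a minimum of sums of non-negative terms. The formula gives the required curvature term by term. It also shows that this quantity decreases with time, so that integration by parts reduces the nonlinear noise, for all parameters simultaneously, to a single real martingale.

The formula is the classical profiling of the baseline hazard~\citep{breslow,johansen}. Its use for a uniform noise bound (Lemma~\ref{lem:noise}) is, to our knowledge, new. The sources of the other steps are indicated in Appendix~\ref{sec:lemmas}.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} recalls the estimator. Section~\ref{sec:theory} states the inequality and shows that it implies the original one, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proof} contains the whole proof. Appendix~\ref{sec:details} gives an example concerning the compatibility factor, which the proof does not use.

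\paragraph{Notation.}
For a vector $\theta$ and an index set $L$, the vector $\theta_L$ agrees with $\theta$ on $L$ and is zero elsewhere. For a function $g$ of the features, $\osc(g)=\max_i g(X_i)-\min_i g(X_i)$. Integrals without limits are over $[0,\tau]$. Numbered results of \citet{bussy} refer to the arXiv version.

\section{Model and method}
\label{sec:model}

\subsection{Cox model with cut-points}
All probabilities are conditional on the features $X_1,\dots,X_n\in[0,1]^p$. The failure times $T_i$ and censoring times $C_i$ are then mutually independent, and $T_i$ has hazard $\lambda_0^\star(t)e^{f^\star(X_i)}$. Over a study period $[0,\tau]$ one observes
\[
Y_i(t)=\ind(T_i\wedge C_i\ge t),\qquad N_i(t)=\ind(T_i\le t,\ T_i\le C_i).
\]
We abbreviate
\[
w_i=e^{f^\star(X_i)},\qquad F=\max_i|f^\star(X_i)|,\qquad \Lambda(t)=\int_0^t\lambda_0^\star(s)\,\dd s .
\]
In the cut-point model, $f^\star$ is a sum of centred step functions of single features, with $K^\star$ jumps in all. Thus $K^\star=0$ means $f^\star=0$. When $K^\star\ge1$ this structure is never used: $f^\star$ may be arbitrary, and $K^\star$ is just a sparsity level.

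\subsection{Binarization}
The range of feature $j$ is divided into consecutive intervals $I_{j,1},\dots,I_{j,d_j+1}$, with $d_j\ge1$, which may depend on the features. Let $d=\sum_jd_j$. The vector $X_i^B\in\{0,1\}^{p+d}$ has entries $\ind(X_{i,j}\in I_{j,l})$, and $f_\beta(X_i)=\beta^\top X_i^B$. Define the jumps $D\beta\in\R^d$ and the cumulative indicators $V_i\in\{0,1\}^d$ by
\[
(D\beta)_{j,l}=\beta_{j,l}-\beta_{j,l-1},\qquad
(V_i)_{j,l}=\sum_{l'\ge l}\ind(X_{i,j}\in I_{j,l'}),\qquad 2\le l\le d_j+1 .
\]
This usual change of variables~\citep{harchaoui,safari} gives
\begin{equation}\label{eq:jumps}
f_\beta(X_i)=\sum_{j=1}^p\beta_{j,1}+(D\beta)^\top V_i,
\qquad\text{hence}\qquad \osc(f_\beta)\le\norm{D\beta}_1 .
\end{equation}
The support of $D\beta$ is denoted by $\cA(\beta)$.

\subsection{Estimation procedure}
A function $f$ defines a probability distribution on the individuals at risk at time $t$, and a negative partial log-likelihood:
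\[
\pi_t^f(i)=\frac{Y_i(t)e^{f(X_i)}}{\sum_{i'}Y_{i'}(t)e^{f(X_{i'})}},
\qquad
\ell_n(f)=-\frac1n\sum_{i=1}^n\int\log\pi_t^f(i)\,\dd N_i(t).
\]
As in the proofs of \citet{bussy}, the failures counted are those of the study period. Call $\beta$ \emph{centred} if $\sum_ln_{j,l}\beta_{j,l}=0$ for every $j$, where $n_{j,l}$ is the number of $X_{i,j}$ in $I_{j,l}$. Given $R>0$, let $\cF$ be the set of centred vectors with $\sum_j\max_l|\beta_{j,l}|\le R$. The binacox estimator is
\begin{equation}\label{eq:estimator}
\hat\beta\in\argmin_{\beta\in\cF}\big\{\ell_n(f_\beta)+\omega\norm{D\beta}_1\big\}.
\end{equation}
Indeed, for a given $c>0$, the weights prescribed by \citet{bussy} all have the same value
\[
\omega=5.64\sqrt{\frac{c+\log(p+d)+\mathscr L}{n}}+18.62\,\frac{c+\log(p+d)+1+\mathscr L}{n},
\]
with $\mathscr L=2\log\log((2en+24ec)\vee e)$. We only use that
\[
\omega\ge5.64\,\omega_0,\qquad\text{where}\quad \omega_0=\sqrt{(c+\log(p+d))/n}.
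\]

\section{Theoretical guarantees}
\label{sec:theory}

\subsection{Oracle inequality for prediction}
The error is measured by the empirical Kullback-Leibler divergence
\[
KL_n(f^\star,f)=\frac1n\sum_{i=1}^n\int\log\frac{\pi_t^{f^\star}(i)}{\pi_t^f(i)}\,Y_i(t)w_i\,\dd\Lambda(t).
\]
Let $y_i(t)=\E Y_i(t)$, let $\bar X(t)$ be the mean of the $X_i^B$ with weights $y_i(t)w_i$, and put
\[
\Sigma=\frac1n\sum_{i=1}^n\int\big(X_i^B-\bar X(t)\big)\big(X_i^B-\bar X(t)\big)^\top y_i(t)w_i\,\dd\Lambda(t).
\]
For a non-empty set $L$ of jump positions, the cone and the compatibility factor are
\begin{gather*}
\mathscr C(L)=\big\{u\in\R^{p+d}:\norm{(Du)_{L^\complement}}_1\le3\norm{(Du)_L}_1\big\},\\
\kappa^2(L)=\inf_{u\in\mathscr C(L),\ Du\ne0}\ \frac{4|L|\,u^\top\Sigma u}{\norm{(Du)_L}_1^2}.
\end{gather*}

\begin{assumption}\label{ass:tau}
The cumulative baseline hazard $\Lambda(\tau)$ is finite.
\end{assumption}

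\begin{assumption}\label{ass:comp}
Fix $\varepsilon\in(0,1)$ and set $\gamma=\sqrt{(2/n)\log(2(p+d)^2/\varepsilon)}$. Whenever $1\le|L|\le K^\star$,
\[
\kappa^2(L)>\Xi(L):=1024\,|L|\,\big(1+e^F\Lambda(\tau)\big)\gamma .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:tau} and~\ref{ass:comp}, with probability at least $1-4e^{-c}-2\varepsilon$,
\begin{equation}\label{eq:oracle}
KL_n(f^\star,f_{\hat\beta})\le
\inf_{\substack{\beta\in\cF\\|\cA(\beta)|\le K^\star}}
\bigg\{3KL_n(f^\star,f_\beta)+
\frac{900(F+R+1)\,|\cA(\beta)|\,\omega^2}{\kappa^2(\cA(\beta))-\Xi(\cA(\beta))}\bigg\},
\end{equation}
where the last term is zero if $\cA(\beta)$ is empty.
\end{theorem}

The proof is given in Appendix~\ref{sec:proof}.

\subsection{Recovering the original statement}
\label{sec:original}
Theorem~1 of \citet{bussy} has the form \eqref{eq:oracle}, with the larger constant $1024(F+R+2)$ and the smaller probability
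\[
1-28.55e^{-c}-\exp\big(-ns^{(0)}(\tau)^2/(8e^{2F})\big)-3\varepsilon,
\qquad s^{(0)}(\tau)=\frac1n\sum_iy_i(\tau)w_i .
\]
It also assumes $\P(C_i>\tau)>0$ for all $i$. In its hypothesis and conclusion, $\Xi$ and $\kappa$ are replaced by quantities that we call $\Xi_\circ$ and $\kappa_\circ$. Dropping a non-negative term from the first gives
\[
\Xi_\circ(L)\ge256\,|L|\max_j(d_j+1)^2\big(1+e^{2F}\Lambda(\tau)\big)\gamma\ge\Xi(L).
\]
The original theorem therefore follows from Theorem~\ref{thm:main} once we know that $\kappa_\circ\le\kappa$.

The factor $\kappa_\circ^2(L)$ is written as the infimum of $u^\top\Sigma u/\norm{u_L}_2^2$ over the cone. (The cone is intersected there with a ball, which is immaterial by homogeneity.) The original proof uses this notation in more than one sense, and $\kappa_\circ\le\kappa$ holds in each.

\begin{enumerate}
\item[(a)] \emph{The subscript $L$ selects jumps}, as it does when that proof handles the cone. The denominator is then $\norm{(Du)_L}_2^2\ge\norm{(Du)_L}_1^2/|L|$, so $\kappa_\circ\le\kappa/2$.

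\item[(b)] \emph{The denominator is $\norm u_2^2$}, as at the end of the proof of their Lemma~4. Since $\norm{(Du)_L}_1^2\le4|L|\norm u_2^2$, we get $\kappa_\circ\le\kappa$. This remains true if the infimum is restricted to centred $u$, because centring changes neither $Du$ nor $u^\top\Sigma u$.

\item[(c)] \emph{The subscript $L$ selects coordinates}, which is the literal reading. Let $u$ be a non-zero constant on a block that meets $L$, and zero elsewhere. Then $f_u$ is constant, so $u^\top\Sigma u=0$, while $u_L\ne0$. As $Du=0$, this vector lies in the cone, even if the cone condition is read as $\norm{D(u_{L^\complement})}_1\le3\norm{D(u_L)}_1$. Hence $\kappa_\circ=0$.
\end{enumerate}

Under (c) the original hypothesis can never hold, which is why we state Theorem~\ref{thm:main} with $\kappa$. This factor has no such degeneracy. For instance, it is positive when $\Lambda(\tau)$ and all $y_i(\tau)$ are positive and the $V_i$ affinely span $\R^d$. One might hope to repair (c) just by requiring $u$ to be centred, but Appendix~\ref{sec:details} shows that the resulting statement is false.

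\section{Conclusion}
\label{sec:conclusion}
The prediction guarantee of the binacox follows from the usual lasso argument once the divergence is written in profile form. This route needs no lower bound on the size of the risk set, and it removes the factor $\max_j(d_j+1)^2$ from the threshold in the compatibility condition. It does use that the features are constant in time and that nobody enters the risk set late, as is the case for the binacox. Time-dependent features would need another argument.

\begin{appendices}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{Preliminary results}

\paragraph{Additional notation.}
The compensator of $N_i$ is $A_i(t)=\int_0^tY_iw_i\,\dd\Lambda$. Put
\[
S=\sum_iY_iw_i,\qquad N=\sum_iN_i,\qquad A=\sum_iA_i,\qquad M=N-A,
\]
so that $\dd A=S\,\dd\Lambda$. Write $E_tg=\sum_i\pi_t^{f^\star}(i)g(X_i)$ and $\cK(f)=KL_n(f^\star,f)$. The divergence of $\pi_t^f$ from $\pi_t^{f^\star}$ is
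\[
k_t(f)=\log E_te^{f-f^\star}-E_t(f-f^\star)\ge0 .
\]
We set $E_tg$ and $k_t(f)$ to zero when the risk set is empty. Finally, let
\begin{align*}
\xi(g)&=\frac1n\sum_i\int\big(g(X_i)-E_tg\big)\,\dd N_i(t),\\
\norm g_n^2&=\frac1n\int\min_{a\in\R}\sum_iY_i(t)w_i\big(g(X_i)-a\big)^2\,\dd\Lambda(t).
\end{align*}
The score $\xi$ is linear, and $\norm\cdot_n$ is a seminorm since its square is an integral of weighted variances. Both vanish on constants. The definitions give
\begin{equation}\label{eq:decomp}
\cK(f)=\frac1n\int k_t(f)\,\dd A,\qquad
\ell_n(f)-\ell_n(f^\star)=\frac1n\int k_t(f)\,\dd N-\xi(f-f^\star).
\end{equation}

\paragraph{Two classical facts.}
Hoeffding's lemma~\citep{hoeffding} says that a centred variable $Z$ with values in an interval of length one satisfies $\E e^{\rho Z}\le e^{\rho^2/8}$ for all real $\rho$.

Next, let $H_1,\dots,H_n$ be bounded predictable processes, and let $x>0$. With probability at least $1-e^{-x}$,
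\begin{equation}\label{eq:ville}
\sum_i\int_0^tH_i\,\dd N_i-\sum_i\int_0^t(e^{H_i}-1)\,\dd A_i\le x\qquad\text{for all }t\le\tau .
\end{equation}
Indeed, the $N_i$ have continuous compensators and no common jumps. The exponential of the left-hand side is thus a non-negative supermartingale started at one~\citep[Chapter~VI]{bremaud}, and \eqref{eq:ville} is its maximal inequality.

\subsection{Lemmas}
\label{sec:lemmas}
The first lemma is deterministic. Let $\psi(v)=e^v-v-1\ge0$.

\begin{lemma}\label{lem:profile}
For every $f$, with $g=f-f^\star$,
\begin{equation}\label{eq:profile}
S(t)k_t(f)=\min_{a\in\R}\sum_iY_i(t)w_i\,\psi\big(g(X_i)-a\big).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] on $[0,\tau]$, the function $t\mapsto S(t)k_t(f)$ is a finite non-negative combination of indicators of intervals $[0,s]$;
\item[(ii)] $\norm{f-f^\star}_n^2\le(2+\osc(g))\,\cK(f)$;
\item[(iii)] $|k_t(f)-k_t(f')|\le\osc(f-f')$ for every $f'$.
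\end{enumerate}
\end{lemma}

Part (iii) is the familiar Lipschitz property of log-sum-exp, also used by \citet{bradic}. The next two lemmas bound the linear and the nonlinear noise. The first is a variant of Lemma~3.3 of \citet{huang}.

\begin{lemma}\label{lem:score}
With probability at least $1-2e^{-c}$, we have $|\xi(f_u)|\le0.71\,\omega_0\norm{Du}_1$ for all $u$.
\end{lemma}

\begin{lemma}\label{lem:noise}
Suppose that $K^\star\ge1$ and that Assumption~\ref{ass:comp} holds. With probability at least $1-2e^{-c}-\varepsilon$, for all $f$ and $f'$,
\[
\bigg|\frac1n\int\big(k_t(f)-k_t(f')\big)\,\dd M\bigg|
\le0.48\big(\cK(f)+\cK(f')\big)+2.02\,\omega_0\osc(f-f').
\]
\end{lemma}

The last lemma is an entrywise perturbation bound, in the spirit of \citet{vandegeer} and \citet{huang}.

\begin{lemma}\label{lem:gram}
With probability at least $1-\varepsilon$, for all $u$,
\[
\norm{f_u}_n^2\ge u^\top\Sigma u-2e^F\Lambda(\tau)\gamma\norm{Du}_1^2 .
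\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
Suppose first that $K^\star\ge1$. We work on the intersection of the events of Lemmas~\ref{lem:score}--\ref{lem:gram}, which has probability at least $1-4e^{-c}-2\varepsilon$. Take any $\beta\in\cF$ with $|\cA(\beta)|\le K^\star$, and write
\[
L=\cA(\beta),\qquad u=\hat\beta-\beta,\qquad\theta=Du,\qquad
\hat K=\cK(f_{\hat\beta}),\qquad K=\cK(f_\beta).
\]
We may assume $\hat K>3K$, since otherwise there is nothing to prove.

\paragraph{Basic inequality.}
By \eqref{eq:estimator} and the triangle inequality,
\[
\ell_n(f_{\hat\beta})-\ell_n(f_\beta)\le\omega\big(\norm{\theta_L}_1-\norm{\theta_{L^\complement}}_1\big).
\]
By \eqref{eq:decomp}, Lemmas~\ref{lem:score} and~\ref{lem:noise}, \eqref{eq:jumps}, and $(0.71+2.02)\omega_0\le\omega/2$,
\begin{align*}
\ell_n(f_{\hat\beta})-\ell_n(f_\beta)
&=\hat K-K+\frac1n\int\big(k_t(f_{\hat\beta})-k_t(f_\beta)\big)\,\dd M-\xi(f_u)\\
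&\ge0.52\hat K-1.48K-\frac\omega2\norm\theta_1 .
\end{align*}
Combining the two bounds and multiplying by two,
\begin{equation}\label{eq:basic}
\hat K-3K+\frac{\hat K+K}{25}\le\omega\big(3\norm{\theta_L}_1-\norm{\theta_{L^\complement}}_1\big).
\end{equation}
The left-hand side is positive. Hence $L$ is non-empty, $u\in\mathscr C(L)$, and $\norm\theta_1\le4\norm{\theta_L}_1$.

\paragraph{Bound for $\norm{\theta_L}_1$.}
Let $B=F+R+1$. Both $f_{\hat\beta}-f^\star$ and $f_\beta-f^\star$ have oscillation at most $2(F+R)$. Lemma~\ref{lem:gram}, the definition of $\kappa$, and Lemma~\ref{lem:profile}(ii) therefore give
\[
\frac{\kappa^2(L)-\Xi(L)}{4|L|}\norm{\theta_L}_1^2\le\norm{f_u}_n^2
\le2\norm{f_{\hat\beta}-f^\star}_n^2+2\norm{f_\beta-f^\star}_n^2\le4B(\hat K+K).
\]
With $Q=B|L|\omega^2/(\kappa^2(L)-\Xi(L))$, it follows that
\[
3\omega\norm{\theta_L}_1\le12\sqrt{Q(\hat K+K)}\le900\,Q+\frac{\hat K+K}{25}.
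\]
Substituting in \eqref{eq:basic} yields $\hat K\le3K+900\,Q$, which is \eqref{eq:oracle}.

If $K^\star=0$, then $f^\star=0$. On the event of Lemma~\ref{lem:score}, comparing $\hat\beta$ with $0$ in \eqref{eq:estimator} and using \eqref{eq:decomp} gives $\omega\norm{D\hat\beta}_1\le\xi(f_{\hat\beta})\le0.71\,\omega_0\norm{D\hat\beta}_1$. So $D\hat\beta=0$ and $\cK(f_{\hat\beta})=0$. \qed

\subsection{Proofs of the lemmas}

\subsubsection{Proof of Lemma~\ref{lem:profile}}
If the risk set is empty, both sides of \eqref{eq:profile} vanish. Otherwise the sum equals $S(t)(e^{-a}E_te^g-E_tg+a-1)$. It is smallest at $a=\log E_te^g$, where its value is $S(t)k_t(f)$.

Since $\psi\ge0$ and each $Y_i$ is the indicator of $[0,T_i\wedge C_i]$, the right-hand side of \eqref{eq:profile} is a non-negative, non-increasing, left-continuous step function of $t$. This is (i).

For (ii) we use the scalar bound $\psi(v)\ge v^2/(2+|v|)$, as do \citet{bussy}. It is clear for $v\ge0$. For $v=-s<0$ it reads $(2+s)e^{-s}+s-2\ge0$, and this expression vanishes at $0$ and has derivative $1-(1+s)e^{-s}\ge0$. The minimizer $a$ lies between the extreme values of $g$, so $|g(X_i)-a|\le\osc(g)$. Applying the scalar bound to each term of \eqref{eq:profile} and integrating gives (ii).

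Finally, both $\log E_te^{f-f^\star}-\log E_te^{f'-f^\star}$ and $E_t(f-f')$ lie between the extreme values of $f-f'$. Their difference is $k_t(f)-k_t(f')$, which gives (iii). \qed

\subsubsection{Proof of Lemma~\ref{lem:score}}
Let $g(X_i)\in\{0,1\}$ be a fixed coordinate of $V_i$, and take $H_i(t)=\rho(g(X_i)-E_tg)-\rho^2/8$ with $\rho=\pm\sqrt8\,\omega_0$. Hoeffding's lemma for the distribution $\pi_t^{f^\star}$ shows that $\sum_i(e^{H_i}-1)Y_iw_i\le0$. Apply \eqref{eq:ville} with $x=n\omega_0^2$. Since $N(\tau)\le n$, we get
\[
\rho\,\xi(g)\le\omega_0^2+\rho^2/8=2\omega_0^2
\]
outside an event of probability at most $e^{-c}/(p+d)$. After a union bound over the two signs and the $d$ coordinates, $|\xi(g)|\le\omega_0/\sqrt2$ for every coordinate. The lemma follows from \eqref{eq:jumps} by linearity. \qed

\subsubsection{Proof of Lemma~\ref{lem:noise}}
Put $x=\min\{c,\log(2/\varepsilon)\}$, $q=(n/x)^{1/4}$ and $m=3qx$. We will only need to control the martingale
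\[
U(t)=\int_0^th\,\dd M,\qquad\text{where}\quad h(t)=\frac1{S(t)\Lambda(t)+m}.
\]

\noindent\emph{Step 1: deterministic bounds.}
Let $u$ have a single jump, of size one, and let $L$ be its position. The values of $f_u$ differ by at most one, so their variance is at most $1/4$ under any distribution. Thus $u^\top\Sigma u\le\E A(\tau)/(4n)=\E N(\tau)/(4n)\le1/4$, and $\kappa^2(L)\le1$. As $\gamma\ge\sqrt2/q^2$, Assumption~\ref{ass:comp} gives
\[
q^2>1448\big(1+e^F\Lambda(\tau)\big),\qquad\text{and in particular}\quad q>38 .
\]
Let $z_0=m/(4ne^F)$ and $z(t)=\max\{\Lambda(t),z_0\}$. Then $\Lambda(\tau)/z_0=\frac43q^3e^F\Lambda(\tau)\le q^5/1000$, so
\[
\int\frac{\dd\Lambda}{z}\le1+\log\frac{q^5}{1000}\le\frac q3 .
\]
The last inequality holds at $q=38$, and beyond by differentiation. Since $Sz_0\le m/4$, we have $1/h\ge Sz$ and $1/h^2\ge\max\{4mS\Lambda,m^2\}\ge4mSz$. Therefore
\begin{equation}\label{eq:h}
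\int h\,\dd A\le\frac q3,\qquad\int h^2\,\dd A\le\frac q{12m}=\frac1{36x}.
\end{equation}

\noindent\emph{Step 2: the martingale.}
Apply \eqref{eq:ville} with every $H_i$ equal to $H=\pm8xh$. Here $|H|\le8/(3q)<0.075$, so the power series of $\psi$ gives $\psi(H)\le H^2/(2-2|H|/3)\le H^2/1.95$. With probability at least $1-2e^{-x}\ge1-2e^{-c}-\varepsilon$, we obtain
\begin{equation}\label{eq:U}
\sup_{t\le\tau}|U(t)|\le\frac1{8x}\Big(x+\frac{64x^2}{1.95\cdot36x}\Big)<0.24 .
\end{equation}

\noindent\emph{Step 3: integration by parts.}
The rest of the argument is pathwise on the event \eqref{eq:U}. Since $\dd M=(S\Lambda+m)\,\dd U$,
\begin{equation}\label{eq:split}
\int k_t(f)\,\dd M=\int Sk_t(f)\,\Lambda\,\dd U+m\int k_t(f)\,\dd U .
\end{equation}
For every $s\le\tau$,
\[
\Big|\int_0^s\Lambda\,\dd U\Big|=\Big|\int_0^s\big(U(s)-U(t)\big)\,\dd\Lambda(t)\Big|\le0.48\,\Lambda(s).
\]
By Lemma~\ref{lem:profile}(i), the first term on the right of \eqref{eq:split} is thus at most $0.48\int Sk_t(f)\,\dd\Lambda=0.48\,n\cK(f)$ in absolute value. The same holds for $f'$.

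By Lemma~\ref{lem:profile}(iii), the second terms for $f$ and $f'$ differ by at most $\osc(f-f')$ times
\[
m\int h\,(\dd N+\dd A)=m\Big(U(\tau)+2\int h\,\dd A\Big)\le0.72\,qx+2q^2x\le2.02\,q^2x,
\]
where we used \eqref{eq:h}, \eqref{eq:U} and $q>38$. Since $q^2x=\sqrt{nx}\le n\omega_0$, the lemma follows. \qed

\subsubsection{Proof of Lemma~\ref{lem:gram}}
We may assume $\Lambda(\tau)>0$. Add to each $V_i$ a coordinate equal to one, and set
\[
W(t)=\max_{r,r'}\bigg|\frac1{ne^F}\sum_i\big(Y_i(t)-y_i(t)\big)w_i\,(V_i)_r(V_i)_{r'}\bigg|,
\qquad\bar W=\frac1{\Lambda(\tau)}\int W\,\dd\Lambda,
\]
where $r$ and $r'$ range over the $d+1$ coordinates. For fixed $t$ and $\rho>0$, independence and Hoeffding's lemma give $\E e^{\rho W(t)}\le2(d+1)^2e^{\rho^2/(8n)}$. By Jensen's inequality, $\bar W$ obeys the same bound. Markov's inequality with $\rho=2n\gamma$ then yields
\[
\P(\bar W>\gamma/2)\le2(d+1)^2e^{-n\gamma^2/2}\le\varepsilon .
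\]

Now let $\theta=Du$ and $g=f_u-\sum_ju_{j,1}$. By \eqref{eq:jumps}, $g(X_i)$ is the combination of the first $d$ coordinates of $V_i$ with coefficients $\theta$. Expanding the square, for $|a|\le\norm\theta_1$,
\[
\bigg|\frac1n\sum_i\big(Y_i(t)-y_i(t)\big)w_i\big(g(X_i)-a\big)^2\bigg|\le4e^F\norm\theta_1^2\,W(t).
\]
The quantity $u^\top\Sigma u$ is obtained from the definition of $\norm g_n^2=\norm{f_u}_n^2$ by replacing $Y_i$ with $y_i$. In both, the minimum is attained at some $|a|\le\norm\theta_1$. Taking minima and integrating, the two differ by at most $4e^F\Lambda(\tau)\norm\theta_1^2\,\bar W$. \qed

\section{Additional details}
\label{sec:details}
We show that the original inequality fails if one keeps reading (c) of Section~\ref{sec:original} and merely restricts the infimum defining $\kappa_\circ$ to centred vectors.

Take $p=d=K^\star=1$, $R=2$, $\tau=1$, $\lambda_0^\star=1$, $C_i=2$, $c=10$ and $\varepsilon=0.01$. Put a fraction $\alpha\in(0,1/2)$ of the sample in the first bin, with $\alpha$ a fixed rational and $n\to\infty$. The centred vectors are the multiples of $v=(\alpha-1,\alpha)^\top$, and $Dv=1$. Let $f^\star=f_v$. The constants implied by $\lesssim$ and $\gtrsim$ below are absolute.

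Since $y_i(t)w_i\ge e^{-e-1}$ on $[0,1]$, the number $\sigma^2=v^\top\Sigma v$, which does not depend on $n$, satisfies $\sigma^2\gtrsim\alpha$. The modified factor has $\kappa_\circ^2(\{1\})\ge\sigma^2$ and $\kappa_\circ^2(\{2\})\ge\sigma^2/\alpha^2\gtrsim1/\alpha$, while $\Xi_\circ\to0$. For large $n$ the hypotheses would therefore hold, and the choice $\beta=v$ would give $\cK(f_{\hat\beta})\lesssim\alpha\omega^2$ with probability above $0.9$.

Write $\hat\beta=\hat bv$ and $\varphi(b)=\ell_n(f_{bv})$. With probability tending to one, at least $e^{-e}n/2$ individuals are still at risk at time $1$. For $b\in[0,2]$ the first bin then has mass $\lesssim\alpha$ under every $\pi_t^{f_{bv}}$. As $\varphi''(b)$ is the integral against $\dd N/n$ of the variance of the indicator of this bin, $\varphi''\lesssim\alpha$ on $[0,2]$.

On the event of Lemma~\ref{lem:score}, $|\varphi'(1)|=|\xi(f_v)|\le\omega/2$. If $0<\hat b<2$, then $\varphi'(\hat b)=-\omega$, so $|\hat b-1|\gtrsim\omega/\alpha$. Otherwise $|\hat b-1|\ge1$, and the same bound holds for large $n$ because $\omega\to0$. Lemmas~\ref{lem:profile}(ii) and~\ref{lem:gram} now give, with probability above $0.9$ for large $n$,
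\[
\cK(f_{\hat\beta})\gtrsim(\hat b-1)^2\big(\sigma^2-o(1)\big)\gtrsim\omega^2/\alpha .
\]
For small $\alpha$ the two bounds on $\cK(f_{\hat\beta})$ are incompatible.

\end{appendices}

\end{document}
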